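# A Critical Network Size for Shared-Noise Abstractions of Stochastic Switched Systems with a Scalar Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small-gain constructions of finite Markov decision processes (MDPs) aim at errors independent of the number $N$ of subsystems, but their total number of states is exponential in $N$. We study how far this number can be reduced when one scalar output must be tracked, from a given initial state, by an abstraction driven by the same noise. We assume bounded state sets, independent Gaussian noises, pathwise dwell-time and max small-gain conditions, and a fixed number of joint modes. Under these assumptions, the entire abstraction can have a size independent of $N$ and of the topology.

Let $\kappa$ be the contraction rate, $\sigma$ the noise gain, $\varepsilon$ the precision, $T$ the horizon and $\delta$ the failure probability. For small $\varepsilon$ and long horizons, we prove that the worst-case number of bits in the abstract state is $\min\{N,e^\Lambda\}e^{o(\Lambda)}$, where
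$$\Lambda=\frac{\sigma^2\ln^2(T/\delta)}{2(1-\kappa^2)\varepsilon^2}.$$
This exact constant assumes that the typical error must be a slowly vanishing fraction of $\varepsilon$. Without that requirement, we determine the critical exponent within a factor of four. The main tool is a junta theorem with sharp tail behaviour for Lipschitz functions of Gaussian variables. We also show that exponentially many states can remain necessary for all large $N$ if gains are measured in the Euclidean norm, or if subsystems switch independently without sufficient advance notice.

## 1. Introduction

**Motivations.** Lavaei, Soudjani and Zamani [1] build finite MDPs for networks of stochastic switched systems by gridding each subsystem. Their hypotheses are multiple incremental Lyapunov functions, a dwell-time and a max small-gain condition. The advantage they claim over dynamic Bayesian networks [2] and dissipativity [3] is an error independent of the number $N$ of subsystems. The abstract state set is still a product of $N$ grids. For their ring of 200 traffic cells, its transition matrix would occupy about $10^{1252}$ GB, so they synthesize controllers cell by cell.

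Many global specifications, however, involve just one number. All cells are below a density limit exactly when the largest density is. We therefore ask whether, for such an output, the *size* of the abstraction can also be independent of $N$, and for which $N$ the product construction stops being optimal.

**Our Contributions.** We consider bounded state sets, independent Gaussian noises, a given initial state and a scalar output. The dwell-time and small-gain conditions are imposed along every noise path. As in [1], the abstraction is driven by the noise of the concrete system.

1. For a fixed number of joint modes, there is an abstraction whose number of states, and the number of noise channels it reads, are bounded independently of $N$ (Theorem 4.1). Its guarantee holds under every switching policy.
2. In the same setting, for small $\varepsilon$ and long horizons, we locate the critical network size (Theorem 4.2). Below it, $N^{1-o(1)}$ bits are necessary in the worst case. Above it, the number of bits saturates. The critical size is $e^{(1+o(1))\Lambda}$ if the typical error must be a slowly vanishing fraction of $\varepsilon$. Without that requirement, its logarithm lies asymptotically between $\Lambda/4$ and $\Lambda$.
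3. The same bounds hold when gains are measured in any $\ell_r$ norm with $r>2$. For $r=2$ there is no saturation (Theorem 5.1).
4. If the number of joint modes is unrestricted and the switching schedule is stored separately, the threshold for size independence is an advance notice of $\log_{1/\kappa}(1/\varepsilon)+O(1)$ steps (Theorem 5.2).

**Recent Works.** Compositional and factored abstractions [1–5] use one component per subsystem or coordinate. Abstractions whose states are mode sequences [7, 8] avoid a state grid, but they record no noise, so the noise level limits their precision. We borrow their shift-register structure. Delimpaltadakis and Gleizer [6] prove size lower bounds for deterministic autonomous systems, with accuracy measured on the full state.

A *junta* is a function of few coordinates. Following Friedgut [9], Austin [10] showed that sup-norm Lipschitz functions of many independent, suitably continuous variables are close to juntas, and noted the Gaussian case. Bouyrie [11] extended the method, and Nadimpalli [12] treats norms and Gaussian suprema. Qualitative size independence rests on Austin's idea of smoothing and then applying hypercontractivity.

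The estimates in [10, 11] control an average error. Combined with Markov's inequality, they bound the logarithm of the junta size by a power of $T/\delta$. Theorem 3.1 reduces this to order $\ln^2(T/\delta)$ and supplies the constant in $\Lambda$. Related tail bounds for maxima of Gaussian processes appear in [13]. Our smoothing estimate adapts the entropy argument of Otto and Villani [14]. Our lower bounds adapt the index and gap-Hamming arguments of one-way communication complexity [17, 18].

## 2. Networks of Stochastic Switched Systems

### 2.1. Notation

We write $\|\cdot\|_r$ for the $\ell_r$ norm, $\|\cdot\|=\|\cdot\|_\infty$, and $z^+=\max\{z,0\}$. The projection onto an interval $I$ is $\mathrm{sat}_I$. The standard normal tail $\bar\Phi$ satisfies
$$\frac{e^{-z^2/2}}{3(1+z)}\le\bar\Phi(z)\le e^{-z^2/2},\qquad z\ge0. \tag{2.1}$$
Throughout, $\kappa\in(0,1)$ and $\sigma,D>0$ are fixed, and $\bar\sigma:=\sigma/\sqrt{1-\kappa^2}$.

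### 2.2. Interconnected Systems

Consider $N$ subsystems
$$x_i(k+1)=f_{i,\mathbf p_i(k)}(x_i(k),w_i(k),\varsigma_i(k))\in X_i,\qquad w_i=[x_j]_{j\ne i}.$$
The variables $\varsigma_i(k)$ are independent and standard normal. We call $\varsigma_i$ the $i$th *noise channel*. On $X=\prod_iX_i$, the interconnection is
$$\Sigma:\quad x(k+1)=f_{\mathbf p(k)}(x(k),\varsigma(k)),\qquad y(k)=h(x(k))\in\mathbb R,\qquad x(0)=x_0 .$$
The *joint mode* $\mathbf p(k)$ belongs to a finite set $P\subseteq\prod_iP_i$. The set of admissible switching signals is $\mathcal P$. A *policy* is a random signal in $\mathcal P$ such that $\mathbf p(k)$ is a measurable function of $\varsigma(0),\dots,\varsigma(k-1)$.

**Definition 2.1.** Let $2\le r\le\infty$. We write $\Sigma\in\mathcal C_r$ if the following holds for every $\mathbf p\in\mathcal P$ and all $k\ge k_0\ge0$. Any two solutions started at time $k_0$ from $x,x'\in X$, with arbitrary noise sequences $\varsigma,\varsigma'$, satisfy
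$$|y(k)-y'(k)|\le D\kappa^{k-k_0}\mathbf 1_{\{x\ne x'\}}+\sigma\sum_{t=k_0}^{k-1}\kappa^{k-1-t}\|\varsigma(t)-\varsigma'(t)\|_r . \tag{2.2}$$

Thus $\mathcal C_\infty\subseteq\mathcal C_r\subseteq\mathcal C_2$. Membership in $\mathcal C_\infty$ follows from a pathwise version, with linear gains, of the local conditions in [1].

**Assumption 1.** The map $h$ is 1-Lipschitz for $\|\cdot\|$. Each component of an admissible signal has dwell-time $k_d\ge1$: its switches are at least $k_d$ steps from each other and from time zero. There are constants $\mu\ge1$ and $\bar\kappa,\rho\ge0$ with
$$\max\{\mu^{1/k_d}\bar\kappa,\ \mu\rho\}\le\kappa,$$
and functions $V_{i,p}:X_i\times X_i\to[0,D/\mu]$, vanishing on the diagonal, such that for all arguments
$$\|x_i-x_i'\|\le V_{i,p}(x_i,x_i')\le\mu V_{i,p'}(x_i,x_i'),$$
$$V_{i,p}\big(f_{i,p}(x_i,w_i,\varsigma_i),f_{i,p}(x_i',w_i',\varsigma_i')\big)\le\max\{\bar\kappa V_{i,p}(x_i,x_i'),\rho\|w_i-w_i'\|\}+\frac\sigma\mu|\varsigma_i-\varsigma_i'| .$$

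**Proposition 2.2.** Assumption 1 implies $\Sigma\in\mathcal C_\infty$.

All proofs are in the Appendix.

**Remark 2.3.** The general hypotheses of [1] hold only in expectation. Its composition proof bounds the expectation of a maximum by the maximum of the expectations, which is not valid in general. We do not use that theorem. The pathwise assumption avoids this step, and it is natural for additive noise, which cancels in the difference of two solutions driven by the same noise.

### 2.3. Finite Markov Decision Processes

An *abstraction* consists of a finite set $\hat X$, an initial state, and measurable maps
$$\hat x(k+1)=\hat f_{\mathbf p(k)}(\hat x(k),\varsigma(k)),\qquad \hat y(k)=\hat h(\hat x(k)). \tag{2.3}$$
This is a finite MDP in the shared-noise form of [1], with no grid or product structure imposed. The mode and dwell-time counters of [1] can be appended and are not counted in $|\hat X|$. The abstraction *reads $M$ channels* if all maps $\hat f_p$ depend on $\varsigma$ only through one set of $M$ coordinates.

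**Definition 2.4.** Let $\varepsilon>0$, $0<\delta\le1/10$, $0<\beta\le1$, and let $T\ge1$ be an integer. An abstraction is *accurate* if, under every policy,
$$\mathbb P\Big\{\max_{0\le k\le T}|y(k)-\hat y(k)|>\varepsilon\Big\}\le\delta, \tag{2.4}$$
$$\max_{0\le k\le T}\mathbb P\{|y(k)-\hat y(k)|>\beta\varepsilon\}\le1/10 . \tag{2.5}$$

Condition (2.4) is the type of guarantee sought in [1]. Condition (2.5) bounds the typical error, and for small $\beta$ it excludes deliberately biased outputs. For $\beta=1$ it follows from (2.4).

## 3. Approximation by Functions of Few Noise Variables

By (2.2), the output is nearly a Lipschitz function of the last few noise vectors. The next theorem shows that few of their coordinates matter, even at very high confidence.

**Theorem 3.1.** Let $2<r\le\infty$, $\theta=1-2/r$ and $L\ge1$. Let $F:\mathbb R^d\to\mathbb R$ be bounded, 1-Lipschitz for $\|\cdot\|_2$ and $L$-Lipschitz for $\|\cdot\|_r$. For $s>0$, $0<\eta\le1$, $0<\delta_0<1$ and an integer $n>1/\theta$, put
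$$\Gamma(s,\eta,\delta_0,n)=\frac{\ln(L^2/\delta_0)+n\ln(3nL^2/\eta^2)}{\big(1-\frac1{n\theta}\big)(1-e^{-2s})}. \tag{3.1}$$
There is a function $G$, 1-Lipschitz for $\|\cdot\|_2$ and depending on at most $L^2e^{\Gamma}$ coordinates, such that for $\xi\sim\mathcal N(0,I_d)$ and all $t>0$,
$$\mathbb P\{|F(\xi)-G(\xi)|>t+\eta\}\le2e^{-t^2/s}+\delta_0 . \tag{3.2}$$

**Remark 3.2.** Fix $\varepsilon,L,r$ and let $\delta\to0$. Take $\delta_0=\delta/3$ and $s=(\varepsilon-\eta)^2/\ln(3/\delta)$, with $\eta\to0$ and $n\to\infty$ slowly. Outside an event of probability $\delta$, the function $F$ is then within $\varepsilon$ of a function of
$$\exp\Big((1+o(1))\frac{\ln^2(1/\delta)}{2\varepsilon^2}\Big)$$
coordinates, uniformly in $d$.

## 4. Size of Abstractions for Interconnected Switched Systems

### 4.1. Construction of a Size-Independent MDP

Our abstraction stores the last $H$ joint modes and the last $H$ quantized samples of selected noise channels. Fix $r>2$ and an integer $m\ge1$, and put $L=\sqrt{(1+\kappa)/(1-\kappa)}$. Choose $0<\eta\le\min\{\bar\sigma,\beta\varepsilon/6\}$, an integer $H\ge1$ with $D\kappa^H\le\eta$, and an integer $n>1/\theta$. Define $\delta_0$ and $s$ by
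$$\delta_0=\frac{\delta}{4Tm^H},\qquad \frac1{s\bar\sigma^2}=\max\Big\{\frac{\ln(1/\delta_0)}{(\varepsilon-3\eta)^2},\ \frac{\ln(40m^H)}{(\beta\varepsilon-3\eta)^2}\Big\}, \tag{4.1}$$
and set
$$M_1=\big\lceil L^2e^{\Gamma(s,\eta/\bar\sigma,\delta_0,n)}\big\rceil,\qquad Q=\Big\lceil\frac{\bar\sigma}{\eta}\sqrt{2M_1\ln(2M_1/\delta_0)}\Big\rceil . \tag{4.2}$$

**Theorem 4.1.** Let $r>2$. Every $\Sigma\in\mathcal C_r$ with at most $m$ joint modes has an accurate abstraction that reads $M$ channels, where
$$M\le\min\{N,\ Hm^HM_1\},\qquad|\hat X|\le(H+1)(mQ^M)^H .$$
In particular, $M$ and $|\hat X|$ are bounded independently of $N$, the topology and the dimensions of the subsystems.

### 4.2. The Critical Network Size

Consider all $\Sigma\in\mathcal C_r$ with $N$ subsystems and at most $m$ joint modes. Let $\mathsf S$ be the supremum, over these systems, of the least number of states of an accurate abstraction. Define $\mathsf M$ in the same way for the number of channels read. Put
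$$\ell=\ln(T/\delta),\qquad\Lambda=\frac{\bar\sigma^2\ell^2}{2\varepsilon^2}.$$

**Theorem 4.2.** Fix $r\in(2,\infty]$ and $m\ge1$. Consider a sequence of parameters $(\varepsilon,\delta,\beta,T,N)$ along which
$$\varepsilon\to0,\quad T\to\infty,\quad\beta\to\beta_0\in[0,1],\quad\ln\frac1{\beta\varepsilon}=o(\beta^2\ell),\quad\frac{\ln N}{\Lambda}\to\tau\in(0,\infty]. \tag{4.3}$$
Then every limit point of $\ln\mathsf M/\Lambda$ and of $\ln\ln\mathsf S/\Lambda$ lies in
$$\big[\min\{\tau,(1+\beta_0)^{-2}\},\ \min\{\tau,1\}\big].$$
In particular, if $\beta_0=0$, then
$$\lim\frac{\ln\mathsf M}{\Lambda}=\lim\frac{\ln\ln\mathsf S}{\Lambda}=\min\{\tau,1\}. \tag{4.4}$$
The lower bounds hold already for networks of scalar subsystems with one mode and an acyclic interconnection that satisfy Assumption 1 with $V_i=|x_i-x_i'|$.

For example, (4.4) applies with $\delta$ fixed, $\varepsilon=1/\ln T$ and $\beta=(\ln T)^{-1/4}$.

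**Remark 4.3.** For these scalar networks, the product grid of [1] with mesh $(1-\kappa)\beta\varepsilon$ has error at most $\beta\varepsilon$ along every noise path. It uses $O(N\ln(1/(\beta\varepsilon)))=N^{1+o(1)}$ bits. If $\tau\le(1+\beta_0)^{-2}$, the theorem says that $N^{1-o(1)}$ bits are necessary in the worst case, even for monolithic abstractions. If $\tau>1$, at most $N^{1/\tau+o(1)}$ bits suffice.

## 5. Limits of Size Independence

### 5.1. Euclidean Gains

Sum-type quadratic conditions, as in the dissipativity approach, measure interactions in the Euclidean norm. The bounds of Theorem 4.2 are the same for all $r>2$, but size independence fails at $r=2$.

**Theorem 5.1.** There is $\varepsilon_0>0$, depending only on $\kappa,\sigma,D$, with the following property. For every sufficiently large $N$ there is a system $\Sigma\in\mathcal C_2$ with $N$ subsystems and one mode, whose output is the state of one subsystem, such that every abstraction with $\mathbb P\{|y(3)-\hat y(3)|>\varepsilon_0\}\le1/10$ has
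$$|\hat X|\ge\tfrac12e^{(N-1)/128}.$$

### 5.2. Independent Switching

In [1] every subsystem has its own switching signal, so the number of joint modes grows with $N$. To separate the cost of recording this signal from that of recording the noise, we now give the abstraction the switching schedule for free.

Let $a\ge0$ be an integer. A policy has *notice $a$* if, for every $k\ge0$, the values $\mathbf p(0),\dots,\mathbf p(k+a)$ are functions of $\varsigma(0),\dots,\varsigma(k-1)$. In an *abstraction with notice $a$*, both maps in (2.3) may also depend on $k$ and on $\mathbf p(0),\dots,\mathbf p(k+a)$. We call it *valid* if (2.4) holds under all policies with notice $a$.

**Theorem 5.2.** There is $c>0$, depending only on $\kappa,\sigma,D$, such that the following hold.

1. If $\varepsilon\ge4D\kappa^{a+1}$ and $r>2$, every $\Sigma\in\mathcal C_r$ has a valid abstraction with notice $a$ whose number of states is bounded independently of $N$ and $|P|$.
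2. Let $\varepsilon\le c\kappa^{a+1}$, $k_d\ge1$ and $T>\max\{k_d,a+1\}$. For every $N$ there is a network of $N$ uncoupled scalar two-mode subsystems, satisfying Assumption 1 with dwell-time $k_d$, for which every valid abstraction with notice $a$ has at least $e^{N/5}$ states.

A longer dwell-time therefore does not replace advance notice.

## 6. Case Study

Consider the traffic ring of [1] with $N$ cells. We use saturation in place of its absorbing state:
$$x_i(k+1)=\mathrm{sat}_{[0,20]}\big(0.39x_i(k)+0.36x_{i-1}(k)+b_{\mathbf p_i(k)}+\varsigma_i(k)\big),\qquad b_1=0,\quad b_2=8 .$$
With $y=\max_ix_i$, Assumption 1 holds for $\mu=1$, $\bar\kappa=\rho=\kappa=3/4$, $\sigma=1$ and $D=20$. If the lights are chosen from a fixed number of joint patterns, Theorem 4.1 tracks the largest density with an MDP of size independent of $N$. For independently operated lights, Theorem 5.2(1) applies at $\varepsilon=1$ with a notice of 15 steps.

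This does not give a practical construction for $N=200$. For $\varepsilon=1$, $T=15$ and $\delta=0.1$, one finds $e^\Lambda\approx3\cdot10^{12}$. This figure is only indicative, since Theorem 4.2 is asymptotic and concerns the worst network in the class.

## 7. Discussion

For a scalar output, a given initial state and a fixed number of joint modes, pathwise max small-gain conditions on bounded state sets make the entire abstraction independent of the network size. In the regime (4.3), the worst-case cost nevertheless matches that of the product construction until $\ln N$ is of order $\varepsilon^{-2}\ln^2(T/\delta)$.

Two questions remain open here. Under (2.4) alone, the critical exponent is determined only between $\Lambda/4$ and $\Lambda$. Also, the lower bounds concern shared-noise abstractions, and they do not cover couplings that may inspect the concrete state.

## 8. Appendix

### Proof of Proposition 2.2

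We weight the Lyapunov functions by the dwell-time counters, as in [1]. Let $l_i(k)$ be the time since the last switch of subsystem $i$, or since time zero, capped at $k_d-1$. Put
$$W_i(k)=\mu^{l_i(k)/k_d}V_{i,\mathbf p_i(k)}(x_i(k),x_i'(k)),\qquad W=\max_iW_i .$$
Then
$$W_i(k+1)\le\mu^{(l_i(k)+1)/k_d}\,V_{i,\mathbf p_i(k)}(x_i(k+1),x_i'(k+1)).$$
Without a switch, this follows from $l_i(k+1)\le l_i(k)+1$. At a switch, $l_i(k)=k_d-1$ and $l_i(k+1)=0$, so it follows from $V_{i,p'}\le\mu V_{i,p}$.

Since $\|w_i-w_i'\|\le W$, Assumption 1 gives $W(k+1)\le\kappa W(k)+\sigma\|\varsigma(k)-\varsigma'(k)\|$. Also $|y-y'|\le W$ and $W(k_0)\le D\mathbf 1_{\{x\ne x'\}}$. Iteration proves (2.2). ∎

### Proof of Theorem 3.1

Let $U_sg(x)=\mathbb E\,g(e^{-s}x+\sqrt{1-e^{-2s}}\,\xi)$ be the Ornstein–Uhlenbeck semigroup. Expectations and function norms refer to the standard Gaussian measure. We use two classical results.

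- *Hypercontractivity* [15]. For $q>1$ and $\bar q=1+(q-1)e^{-2s}$, we have $\|U_sg\|_{L^q}\le\|g\|_{L^{\bar q}}$.
- *Pisier's inequality* [16]. For Lipschitz $g$, convex $\Psi$ and an independent copy $\xi'$ of $\xi$, we have $\mathbb E\Psi(g-\mathbb Eg)\le\mathbb E\Psi(\frac\pi2\langle\nabla g(\xi),\xi'\rangle)$.

Since $(2n-1)!!\le n^n$ and $\pi^2/4<3$, the second gives
$$\mathbb E|g-\mathbb Eg|^{2n}\le(3n)^n\,\mathbb E\|\nabla g\|_2^{2n}. \tag{8.1}$$

**Step 1: the smoothing error.** For $\lambda\in\mathbb R$, put
$$Z=\mathbb Ee^{\lambda(F-U_sF)},\qquad\varrho=e^{\lambda(F-U_sF)}/Z,\qquad\varrho_t=U_t\varrho .$$
The density $\varrho$ is Lipschitz, bounded, and bounded away from zero, which justifies the following integrations by parts. By symmetry of $U_s$ and $\|\nabla F\|_2\le1$,
$$\begin{aligned}\mathbb E[\varrho\ln\varrho]+\ln Z&=\lambda\,\mathbb E[F(\varrho-\varrho_s)]=\int_0^s\lambda\,\mathbb E\langle\nabla F,\nabla\varrho_t\rangle\,dt\\&\le\int_0^s\mathbb E\Big[\frac{\|\nabla\varrho_t\|_2^2}{\varrho_t}+\frac{\lambda^2}4\varrho_t\Big]dt\\&=\mathbb E[\varrho\ln\varrho]-\mathbb E[\varrho_s\ln\varrho_s]+\frac{s\lambda^2}4 .\end{aligned}$$
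The last line uses $\frac d{dt}\mathbb E[\varrho_t\ln\varrho_t]=-\mathbb E[\|\nabla\varrho_t\|_2^2/\varrho_t]$. Relative entropy is nonnegative, so $\ln Z\le s\lambda^2/4$. Chernoff's bound gives
$$\mathbb P\{|F-U_sF|>t\}\le2e^{-t^2/s}. \tag{8.2}$$

**Step 2: selection of coordinates.** Let $r'$ be the exponent conjugate to $r$, so that $2/r'=1+\theta$. Put $g_j=|\partial_jF|^{r'}$. Almost everywhere, $g_j\le1$ and $\sum_jg_j\le L^{r'}\le L^2$. Define
$$J=\{j:\mathbb Eg_j>e^{-\Gamma}\},\qquad G=\mathbb E[U_sF(\xi)\mid\xi_J].$$
Then $|J|\le L^2e^\Gamma$, and $G$ is 1-Lipschitz.

Jensen's inequality and $\partial_jU_sF=e^{-s}U_s\partial_jF$ give
$$\sum_{j\notin J}|\partial_jU_sF|^2\le\sum_{j\notin J}(U_sg_j)^{1+\theta}\le L^2\max_{j\notin J}(U_sg_j)^\theta .$$
Set $q=n\theta>1$. Apply (8.1) in the variables outside $J$, and then use hypercontractivity and $g_j^{\bar q}\le g_j$:
$$\begin{aligned}\mathbb E|U_sF-G|^{2n}&\le(3nL^2)^n\sum_{j\notin J}\mathbb E(U_sg_j)^q\\&\le(3nL^2)^n\sum_{j\notin J}(\mathbb Eg_j)^{q/\bar q}\le(3nL^2)^nL^2e^{-\Gamma(q/\bar q-1)} .\end{aligned}$$
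Since $\bar q\le q$,
$$\frac q{\bar q}-1=\frac{(q-1)(1-e^{-2s})}{\bar q}\ge\Big(1-\frac1q\Big)(1-e^{-2s}).$$
Markov's inequality and (3.1) now give $\mathbb P\{|U_sF-G|>\eta\}\le\delta_0$. Together with (8.2), this proves (3.2). ∎

### Proof of Theorem 4.1

A *word* is a block of between $1$ and $H$ consecutive values of an admissible signal. For a word $\omega$, let $F_\omega(\xi)$ be the output reached from $x_0$ under the modes $\omega$ and the stacked noise vectors $\xi$.

By (2.2) with $k=k_0$, the function $F_\omega$ is bounded. By (2.2) with $x=x'$, it is $\sigma/(1-\kappa)$-Lipschitz for $\|\cdot\|_r$. By Cauchy–Schwarz it is also $\bar\sigma$-Lipschitz for $\|\cdot\|_2$. Apply Theorem 3.1 to $F_\omega/\bar\sigma$ with tolerance $\eta/\bar\sigma$. After rescaling, we obtain a $\bar\sigma$-Lipschitz function $G_\omega$ of a set $J_\omega$ of at most $M_1$ coordinates.

Let $R=\sqrt{2\ln(2M_1/\delta_0)}$. By (4.2), there is a quantizer $\Pi$ with $Q$ values whose error on $[-R,R]$ is at most $\eta/(\bar\sigma\sqrt{M_1})$. With probability at least $1-\delta_0$, all coordinates in $J_\omega$ lie in this interval. Applying $\Pi$ coordinatewise, we get
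$$\mathbb P\{|F_\omega(\xi)-G_\omega(\Pi\xi)|>t+2\eta\}\le2e^{-t^2/(s\bar\sigma^2)}+2\delta_0 . \tag{8.3}$$

The abstraction reads every channel that occurs in some $J_\omega$. There are at most $Hm^H$ words, which gives the bound on $M$. Its state at time $k$ lists the joint modes and the quantized samples of these channels over the last $\min\{k,H\}$ steps. This gives the bound on $|\hat X|$. Its output is $G_\omega(\Pi\xi)$ if the stored modes form the word $\omega$, and $h(x_0)$ otherwise. The error at time zero is thus zero.

By (2.2), the true output is within $D\kappa^H\le\eta$ of $F_\omega(\xi)$, where $\omega$ and $\xi$ belong to the current window. The word $\omega$ may depend on the noise, so we take a union bound over all words of the relevant length. Under every policy,
$$\mathbb P\{|y(k)-\hat y(k)|>t+3\eta\}\le2m^H\big(e^{-t^2/(s\bar\sigma^2)}+\delta_0\big).$$
For $t=\varepsilon-3\eta$, the right side is at most $\delta/T$ by (4.1). Summing over $1\le k\le T$ gives (2.4). For $t=\beta\varepsilon-3\eta$, it is at most $1/20+\delta/(2T)\le1/10$, which gives (2.5). ∎

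### Proof of Theorem 4.2

**Upper bound.** In Theorem 4.1, take $\eta=\beta\varepsilon^2$ and the least admissible $H$. By (4.3), $H=O(\ln(1/\eta))=o(\beta^2\ell)$. Hence
$$\ln(1/\delta_0)=(1+o(1))\ell,\qquad 1/s=(1+o(1))\bar\sigma^2\ell/\varepsilon^2 .$$
Let $n\to\infty$ so slowly that $n\ln(3nL^2\bar\sigma^2/\eta^2)=o(\ell)$. Then $\Gamma=(1+o(1))\ell/(2s)=(1+o(1))\Lambda$ and $\ln Q=O(\Lambda)$. Both $\ln\mathsf M$ and $\ln\ln\mathsf S$ are therefore at most $\min\{\ln N,\Lambda\}+o(\Lambda)$.

**Lower bound.** The example has $K$ independent lanes. Each lane is enabled very rarely and may raise an alarm $H$ steps later. Some lane raises an alarm at almost every step, but the output responds only to enabled lanes. An accurate abstraction must therefore remember which lanes were enabled.

*Step 1: the network.* Fix $0<\lambda<\min\{\tau,(1+\beta_0)^{-2}\}$. Write $\sigma_H=\sigma(\sum_{i=0}^{H-1}\kappa^{2i})^{1/2}$. Fix an integer $H\ge1$ and a number $\vartheta>0$ such that
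$$\sqrt\lambda\,(1+\beta_0+\vartheta)\,\bar\sigma/\sigma_H<1 . \tag{8.4}$$
All statements below hold sufficiently far along the sequence. Put
$$\bar\varepsilon=(1+\beta+\vartheta)\varepsilon,\quad b=\sqrt{2\lambda\Lambda},\quad b_i=\frac{b\sigma\kappa^i}{\sigma_H},\quad R=\frac{\bar\varepsilon\kappa^{-H}}{1-\kappa},\quad q=\frac{2\delta}{T-H},$$
and define $z$ by $\bar\Phi(z+\bar\varepsilon\kappa^{-H}/\sigma)=q$.

For $1\le j\le K$, with $K$ chosen below, and $0\le i<H$, let
$$\begin{aligned}u_{j,i}(k+1)&=\kappa u_{j,i+1}(k)+\mathrm{sat}_{[-R,\bar\varepsilon]}\big(\sigma(\varsigma_{j,i}(k)-b_i)\big),\qquad u_{j,H}\equiv0,\\ v_{j,i}(k+1)&=\kappa v_{j,i+1}(k),\\ v_{j,H}(k+1)&=\mathrm{sat}_{[0,\bar\varepsilon\kappa^{-H}]}\big(\sigma(\varsigma_{j,H}(k)-z)\big),\\ y&=\max_j\min\{u_{j,0}^+,\,v_{j,0}\}.\end{aligned}$$
The initial state is zero. Every subsystem has the state set $[-R/(1-\kappa),R/(1-\kappa)]$. The product of these intervals is invariant, and their length tends to zero. Assumption 1 thus holds with $\mu=1$ and $\bar\kappa=\rho=\kappa$.

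*Step 2: the output is usually zero.* Fix $k\in\{H+1,\dots,T\}$. Then
$$u_{j,0}(k)=\sum_{i=0}^{H-1}\kappa^i\,\mathrm{sat}_{[-R,\bar\varepsilon]}\big(\sigma(\varsigma_{j,i}(k-1-i)-b_i)\big),$$
while $v_{j,0}(k)$ depends only on $\varsigma_{j,H}(k-1-H)$.

The event $B_j=\{v_{j,0}(k)=\bar\varepsilon\}$ has probability $q$. Since $\ln(1/q)\sim\ell$ and $\bar\varepsilon\to0$, (2.1) gives $z\sim\sqrt{2\ell}$. Therefore
$$\mathbb P\{v_{j,0}(k)>0\}=\bar\Phi(z)=e^{-(1+o(1))\ell}. \tag{8.5}$$

Let $E_j$ be the event that $\varsigma_{j,0}(k-1)\ge b_0+\bar\varepsilon/\sigma$ and $\varsigma_{j,i}(k-1-i)\ge b_i$ for $1\le i<H$. On $E_j$ we have $u_{j,0}(k)\ge\bar\varepsilon$. Put $\alpha=\mathbb P(E_j)$. Using (2.1), $\sum_ib_i^2=b^2$ and $\ln b=o(\ell)$, we obtain
$$\ln(1/\alpha)=b^2/2+b\bar\varepsilon/\sigma_H+o(\ell). \tag{8.6}$$
Choose $K=\lceil5/\alpha\rceil$. Since $b\bar\varepsilon=O(\ell)$ and $\ell=o(\Lambda)$, we have $\ln K=(\lambda+o(1))\Lambda$. Hence $(2H+1)K\le N$, and we add constant subsystems to reach $N$.

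If one term of $u_{j,0}(k)$ is at its lower saturation, then $u_{j,0}(k)\le-\kappa^{H-1}R+\bar\varepsilon/(1-\kappa)\le0$. Otherwise $u_{j,0}(k)$ is at most the sum without saturations, which has law $\mathcal N(-b\sigma_H,\sigma_H^2)$. Thus $\mathbb P\{u_{j,0}(k)>0\}\le e^{-b^2/2}$. Independence and (8.4)–(8.6) give
$$\mathbb P\{y(k)\ne0\}\le Ke^{-b^2/2}\,\bar\Phi(z)=\exp\big(b\bar\varepsilon/\sigma_H-\ell+o(\ell)\big)\longrightarrow0 .$$
By (2.5), every accurate abstraction therefore satisfies
$$\mathbb P\{\hat y(k)\le\beta\varepsilon\}\ge0.89 . \tag{8.7}$$

*Step 3: a small abstraction knows little about most lanes.* Suppose that an accurate abstraction satisfies
$$M\le10^{-3}K\qquad\text{or}\qquad\ln|\hat X|\le10^{-6}qK . \tag{8.8}$$
Put $Z=\hat x(k-H)$ and $q_j(Z)=\mathbb P(B_j\mid Z)$. Call lane $j$ *cleared* if $q_j(Z)<0.9q$. We claim that the expected number of cleared lanes is at most $10^{-3}K$.

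In the first case of (8.8), this holds because $q_j(Z)=q$ whenever channel $(j,H)$ is not read. In the second case, let $\mathrm{kl}$ denote the Bernoulli relative entropy and $I$ the mutual information. The events $B_j$ are independent, so
$$\sum_j\mathbb E\,\mathrm{kl}(q_j(Z)\,\|\,q)=\sum_jI(\mathbf 1_{B_j};Z)\le\ln|\hat X| .$$
For $x\le q$ we have $\mathrm{kl}(x\|q)\ge(q-x)^2/(2q)$. A cleared lane thus contributes at least $q/200$, which proves the claim.

*Step 4: failure at one time.* Let $j^*$ be the least $j$ for which $E_j$ occurs. It exists with probability at least $1-e^{-5}$. The events $E_j$ are determined by $\zeta=(\varsigma(k-H),\dots,\varsigma(k-1))$, which is independent of $(Z,\mathbf 1_{B_1},\dots,\mathbf 1_{B_K})$. So the probability that $j^*$ exists and is cleared is at most $10^{-3}K\alpha\le0.006$.

Let $A$ be the event that $j^*$ exists, that it is not cleared, and that $\hat y(k)\le\beta\varepsilon$. By (8.7), $\mathbb P(A)\ge0.87$. Both $A$ and $j^*$ are determined by $(Z,\zeta)$. The event $\mathcal E_k=A\cap B_{j^*}$ therefore satisfies
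$$\mathbb P(\mathcal E_k)=\mathbb E[\mathbf 1_A\,q_{j^*}(Z)]\ge0.87\cdot0.9\,q\ge\tfrac34q .$$
On $\mathcal E_k$ we have $y(k)-\hat y(k)\ge\bar\varepsilon-\beta\varepsilon>\varepsilon$.

*Step 5: failure over the horizon.* Let $C_k\supseteq\mathcal E_k$ be the event that $j^*$ exists and $B_{j^*}$ occurs. It has probability at most $q$. It depends only on the variables $\varsigma_{j,i}(k-1-i)$ with $0\le i\le H$, so the events $C_k$ are independent for different $k$.

For $W=\sum_{k=H+1}^T\mathbf 1_{\mathcal E_k}$, it follows that $\mathbb EW\ge3\delta/2$ and $\mathbb EW^2\le\mathbb EW+4\delta^2$. By Cauchy–Schwarz and $\delta\le1/10$,
$$\mathbb P\{W>0\}\ge\frac{(\mathbb EW)^2}{\mathbb EW+4\delta^2}\ge\frac{9\delta}{6+16\delta}>\delta .$$
This contradicts (2.4), so both inequalities in (8.8) fail. Since $\ln(1/q)=o(\Lambda)$, both $\ln\mathsf M$ and $\ln\ln\mathsf S$ are at least $(\lambda+o(1))\Lambda$. Letting $\lambda$ increase to $\min\{\tau,(1+\beta_0)^{-2}\}$ completes the proof. ∎

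### Proof of Theorem 5.1

Put $n=N-1$, $g=\kappa^2\min\{\sigma,D/20\}$ and $\varepsilon_0=g/10$. Take $n$ subsystems with states $(u_i,v_i)\in[-1,1]^2$ and one with state $y\in[-10g,10g]$, all started at zero:
$$u_i(k+1)=\mathrm{sat}_{[-1,1]}(\varsigma_i(k)),\qquad v_i(k+1)=u_i(k),$$
$$y(k+1)=g\,\mathrm{sat}_{[-10,10]}\big(\langle u(k),v(k)\rangle/\sqrt n\big).$$
The last map is $g$-Lipschitz for $\|\cdot\|_2$ in each of $u$ and $v$, and $g\le\sigma\kappa^2$. The initial state is forgotten after three steps, and any two outputs differ by at most $20g\le D\kappa^2$. Hence $\Sigma\in\mathcal C_2$.

Write $u=u(2)$ and $v=v(2)$, which are functions of $\varsigma(1)$ and $\varsigma(0)$ respectively. Their coordinates are independent and centred, with variance $1-\sqrt{2/(\pi e)}>1/2$. Call a value of $\varsigma(0)$ *good* if the conditional probability of an error above $\varepsilon_0$ at time 3 is at most $1/5$. By Markov's inequality, good values have probability at least $1/2$.

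Take two good values that produce the same state $\hat x(1)$, with associated vectors $v$ and $v'$. Under the same later noise they produce the same $\hat y(3)$. By Chebyshev's inequality, the saturation at $\pm10$ is active with probability at most $1/100$ for each of them. Hence
$$\mathbb P\{|\langle u,v-v'\rangle|/\sqrt n\le1/5\}\ge1-\tfrac25-\tfrac2{100}=0.58 .$$
If $\|v-v'\|_2^2\ge n/4$, this normalized sum has variance at least $1/8$, and its terms are bounded by $2/\sqrt n$. The Berry–Esseen theorem then bounds the same probability by $0.4\sqrt{8/(2\pi)}+O(n^{-1/2})$. This is less than $0.58$ for large $n$, a contradiction.

The good values leading to one abstract state therefore have their vectors $v$ in a ball of radius $\sqrt n/2$ about some $v'\in[-1,1]^n$. The independent variables $(v_i-v_i')^2$ lie in $[0,4]$ and have means at least $1/2$. By Hoeffding's inequality, the ball has probability at most $e^{-n/128}$. Thus $|\hat X|e^{-n/128}\ge1/2$. ∎

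### Proof of Theorem 5.2

**Part 1.** Use the functions $F_\omega$, $G_\omega$ and the quantizer from the proof of Theorem 4.1, now with
$$H=a+1,\qquad\eta=\min\{\bar\sigma,\varepsilon/8\},\qquad\delta_0=\frac\delta{4T},\qquad s=\frac{\varepsilon^2}{4\bar\sigma^2\ln(1/\delta_0)}$$
and any integer $n>1/\theta$. Inequality (8.3) still holds. The numbers $M_1$ and $Q$ in (4.2) now depend on neither $N$ nor $|P|$.

The window for the output at time $k$ starts at $k_0=(k-H)^+$. Its word $\omega_k=(\mathbf p(k_0),\dots,\mathbf p(k-1))$ is known at step $k_0$ and is independent of the noise in the window. The abstraction keeps one register for each of the $H$ pending outputs. The register for time $k$ collects the quantized coordinates in $J_{\omega_k}$ as they arrive. This takes at most $Q^{HM_1}$ states.

The output at time $k$ is $G_{\omega_k}(\Pi\xi)$, and the truncation error is at most $D\kappa^H\le\varepsilon/4$. Apply (8.3) conditionally on $\omega_k$ with $t=\varepsilon/2$. The error at time $k$ exceeds $\varepsilon$ with probability at most $4\delta_0=\delta/T$, which proves (2.4).

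**Part 2.** Put $g=\min\{\sigma,(1-\kappa)^2D/6\}$ and $c=g/10$. On the invariant intervals $[-D/2,D/2]$, consider
$$x_i(k+1)=\kappa x_i(k)+g\,\mathrm{sat}_{[-1,1]}(\varsigma_i(k))+\frac{2g}{1-\kappa}\mathbf 1_{\{\mathbf p_i(k)=2\}},\qquad x_i(0)=0,\qquad y=\max_ix_i .$$
Assumption 1 holds with $\mu=1$ for every dwell-time.

Let $k_1=\max\{k_d,a+1\}$ and $t_0=k_1-a-1$. Let the signal $\mathbf p^j$ keep all subsystems in mode 1, except that subsystem $j$ is in mode 2 from time $k_1$ on. In mode 1 the states remain within $g/(1-\kappa)$ of zero. Under $\mathbf p^j$ we therefore have
$$y(k_1+1)=x_j(k_1+1)=g\kappa^{a+1}\mathrm{sat}_{[-1,1]}(\varsigma_j(t_0))+\phi_j(\zeta),$$
where $\zeta$ collects the noise at times other than $t_0$ and $\phi_j$ is a known function.

The state $Z=\hat x(t_0+1)$ uses the schedule only up to time $k_1-1$, so it is the same for all $j$. From $(Z,\zeta)$ one can compute $\hat y(k_1+1)$ under each $\mathbf p^j$. This estimates $\mathrm{sat}_{[-1,1]}(\varsigma_j(t_0))$ within $1/10$ with probability at least $9/10$. The sign of each $\varsigma_j(t_0)$ is thus recovered with error probability at most $0.1+\mathbb P\{|\varsigma_j(t_0)|\le0.1\}<0.18$.

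These $N$ signs are uniform, independent of each other, and independent of $\zeta$. Fano's inequality, applied to each sign, gives
$$\ln|\hat X|\ge N\big(\ln2+0.18\ln0.18+0.82\ln0.82\big)>N/5 .\qquad∎$$
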